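# The Limits of Rate Double Robustness for Competing Risks Hazard Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doubly robust estimation of cause-specific hazard differences aims at the product bound $n^{-1/2}+(a+b)c$. Here $a$, $b$ and $c$ are the uniform errors of preliminary estimators of the censoring distribution, the propensity score and the covariate effects on the hazards. We determine how far this bound can be improved, assuming bounded hazards, positivity, and preliminary estimators computed from separate data. If the covariate effects may vary with time, the product bound is the minimax rate. If they are constant in time but otherwise arbitrary, it remains so for every linear combination of the hazard differences except multiples of their sum. For the sum the minimax rate is $n^{-1/2}+ac+bc/(1+k)$, where $k$ is explicit and at most logarithmic in $n$. When $k\to\infty$ the minimax risk is asymptotic to $4bc/(\pi k)$. With a known censoring distribution, we find how much of this gain survives when $b$ and $c$ are unknown. None survives if the product bound must also hold for every $a$, provided the estimated censoring hazard is bounded away from zero.

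## 1 Introduction

Rava and Xu (2021) studied the effect of mid-life drinking on cognitive impairment in a Honolulu cohort, with death as a competing risk. They described the effect by one constant hazard difference for each cause. The sum of the two differences is the effect on the all-cause hazard, which governs survival free of impairment. Their analysis relies on estimates of the propensity score, the censoring distribution and the covariate effects. We ask how much of the error in these estimates must be passed on to the hazard differences.

Doubly robust estimators of a hazard difference are due to Dukes et al. (2019) and Hou, Bradic and Xu (2023). Rava and Xu extended them to competing risks and treatment-dependent censoring. Their condition for rate double robustness is $(a+b)c=o(n^{-1/2})$, in terms of uniform errors. Ying (2023) explains why such conditions need care in continuous time. The outcome working model of Rava and Xu, taken from Lin and Ying (1994), has covariate effects that are constant in time. So do the true hazards in all eight of their simulation designs.

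The optimality of product bounds has been studied in the structure-agnostic framework of Balakrishnan, Kennedy and Wasserman (2023), where the nuisance functions range over balls around given estimators. Jin and Syrgkanis (2025) prove that first-order debiasing is rate optimal for a large class of functionals. Jin, Mackey and Syrgkanis (2025) prove the same for the partially linear model with a binary treatment, and obtain faster rates when the treatment noise is non-Gaussian and independent of the covariates. Other improvements use smoothness (Bonvini et al., 2024) or separate the approximation and stochastic errors of a learner (Gu et al., 2026). Liu, Mukherjee and Robins (2026) show that a rate-optimal debiased estimator can still be inadmissible.

In the model of Lin and Ying the answer is different, although the treatment is binary and no smoothness in the covariates is assumed. For the all-cause difference the product bound can exceed the minimax risk by an unbounded factor. We find the minimax rate for all values of the three errors, and the exact constant whenever the gain is unbounded. The gain applies to the propensity error and not to the censoring error. With two or more causes it applies to no single cause.

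Several ideas in the proofs are borrowed. Recovering a parameter from extreme values of an argument is known as identification at infinity (Chamberlain, 1986). The moduli of continuity follow Donoho and Liu (1991) and Cai and Low (2005). Hiding a latent variable in the covariates follows Robins and Ritov (1997), and moment matching by duality follows Lepski, Nemirovski and Spokoiny (1999). We use the stability of the Laplace density under shifts, familiar from Dwork et al. (2006), and an inequality of Mhaskar and Saff (1984). Batenkov, Demanet and Mhaskar (2019) apply related potential theory to the extrapolation of entire functions.

Section 2 gives the minimax risk. Section 3 constructs the estimators and treats unknown error levels, and Section 4 discusses limitations. All proofs are in Section 5.

### 1.1 Model and Notation

Let $A\in\{0,1\}$ be the treatment, $Z\in\mathbb R^d$ the covariates, and $T$ the time to failure from one of $J\ge1$ causes. The censoring time $C\ge 0$ is independent of the failure time and cause given $(A,Z)$. Follow-up ends at time 1. For $n$ independent subjects we observe $A$, $Z$, the at-risk process $Y(t)$, and the processes $N_j(t)$ counting observed failures from each cause. The cause-specific hazards are
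$$h_j(t\mid A,Z)=\beta_jA+g_j(t)+\gamma_j(Z),\qquad 0\le h_j\le B,\tag{1}$$
with $g_j$ and $\gamma_j$ unknown. A subscript $+$ denotes a sum over causes. Write $p(z)=P(A=1\mid Z=z)$, $p_1=p$, $p_0=1-p$, and $S_c(t\mid\alpha,z)=P(C\ge t\mid A=\alpha,Z=z)$.

We are given a propensity score $\hat p$, a censoring survival function $\hat S_c$ and functions $\hat\gamma_j$. They may depend on $n$ and are treated as nonrandom. For a constant $K\ge2$ they satisfy
$$\hat p_\alpha\ge 1/K,\qquad \hat S_c(1\mid\alpha,z)\ge1/K,\qquad \textstyle\sum_j|\hat\gamma_j|\le K.$$
The constant $B$ is assumed large enough in terms of $K$. For radii $a,b\in[0,K]$ and $c\in(0,K]$, let $\mathcal P(a,b,c)$ be the set of laws satisfying (1) and, at all arguments,
$$|\log S_c-\log\hat S_c|\le a,\qquad |\operatorname{logit}p-\operatorname{logit}\hat p|\le b,\qquad \sum_j|\gamma_j-\hat\gamma_j|\le c.\tag{2}$$
The law of $Z$ is unrestricted, and $S_c$ may have jumps. Let $\mathcal P^{\rm tv}(a,b,c)$ be the larger class in which $\gamma_j(z)$ is replaced by $\gamma_j(t,z)$. It corresponds to the unrestricted model of Rava and Xu.

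Fix $v\in\mathbb R^J\setminus\{0\}$. For an estimator $\hat\psi$ of $v^\top\beta$ put
$$\mathcal R(\hat\psi;a,b,c)=\sup_{\mathcal P(a,b,c)}E|\hat\psi-v^\top\beta|,\qquad R_n(v)=\inf_{\hat\psi}\mathcal R(\hat\psi;a,b,c).$$
The all-cause difference $\beta_+$ corresponds to $v=\mathbf 1$.

The norm $\|\cdot\|$ is the supremum over $[0,1]$, and a dot denotes a derivative. Unless stated otherwise, generic constants $C$ and those implied by $\asymp$ depend only on $K,B,J,v$.

## 2 Minimax risk for $\beta$

Define
$$\mathsf k(x,c)=\frac{\log(e+x)}{\log\{e+c^{-1}\log(e+x)\}},$$
which increases with $x$. Put
$$\varepsilon=n^{-1/2}+ac,\qquad \ell=\log(e+bc/\varepsilon),\qquad k=\mathsf k(bc/\varepsilon,c)=\frac{\ell}{\log(e+\ell/c)}.$$
The following results hold uniformly over the radii and the preliminary estimators allowed in Section 1.1.

**Theorem 1.**

(a) $R_n(\mathbf 1)\asymp n^{-1/2}+ac+bc/(1+k)$.

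(b) If $v$ is not a multiple of $\mathbf 1$, then $R_n(v)\asymp n^{-1/2}+ac+bc$.

(c) Over $\mathcal P^{\rm tv}(a,b,c)$, the minimax risk has order $n^{-1/2}+ac+bc$ for every $v\neq0$.

**Theorem 2.** As $k\to\infty$,
$$R_n(\mathbf 1)=\{1+o(1)\}\,\frac{4bc}{\pi k}.$$
If $v$ is not a multiple of $\mathbf 1$, then in the same limit
$$R_n(v)=\{1+o(1)\}\,(\max_jv_j-\min_jv_j)\,c\tanh(b/2).$$

*Remark 1.* Suppose that censoring is known, $c$ is fixed as for a misspecified outcome model, and $b\asymp n^{-s}$ with $0\le s<1/2$. Then
$$R_n(\mathbf 1)\sim\frac{8\,bc}{\pi(1-2s)}\,\frac{\log\log n}{\log n}.$$
The optimal error is thus of smaller order than the propensity error. It tends to zero even if neither $\hat p$ nor $\hat\gamma$ is consistent.

*Remark 2.* Since $k\le\ell$, Theorem 1 shows that $R_n(v)=O(n^{-1/2})$ if and only if $(a+b)c=O(n^{-1/2})$. The product threshold for root-$n$ estimation is therefore sharp for every $v$, even though the product bound is not.

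## 3 Estimation and adaptation

### 3.1 Known error levels

Give subject $i$ the weight
$$\omega_i(t)=\frac{e^{t\hat\gamma_+(Z_i)}}{\hat p_{A_i}(Z_i)\,\hat S_c(t\mid A_i,Z_i)}.$$
Let $\hat y_\alpha(t)$ be the larger of $n^{-1}\sum_{A_i=\alpha}\omega_i(t)Y_i(t)$ and $e^{-3K-JB}$. Define
$$\hat H_{j\alpha}(t)=\frac1n\sum_{A_i=\alpha}\int_0^t\frac{\omega_i(s)}{\hat y_\alpha(s)}\{dN_{ji}(s)-Y_i(s)\hat\gamma_j(Z_i)\,ds\},$$
$$\tilde\beta_j=\hat H_{j1}(1)-\hat H_{j0}(1),\qquad \hat D(t)=\hat H_{+1}(t)-\hat H_{+0}(t)-\log\frac{\hat y_1(0)}{\hat y_0(0)}.$$

To describe what $\hat D$ estimates, let $\Xi(b,c)$ be the set of triples $\xi=(\beta,\mu_0,\mu_1)$ in which $\beta\in\mathbb R$ and the $\mu_\alpha$ are nonzero finite measures on $[-c,c]$ with $e^{-b}\mu_0\le\mu_1\le e^b\mu_0$. Put
$$L_\alpha(t)=\int e^{-tu}\,d\mu_\alpha(u),\qquad \phi_\xi=\log(L_1/L_0),\qquad D_\xi(t)=\beta t-\phi_\xi(t).$$

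**Lemma 1.** For each law in $\mathcal P(a,b,c)$ there is $\xi\in\Xi(b,c)$, with first coordinate $\beta_+$, such that $E\|\hat D-D_\xi\|^2\le C\varepsilon^2$. For each law in $\mathcal P^{\rm tv}(a,b,c)$,
$$E|v^\top(\tilde\beta-\beta)|\le 2\max_j|v_j|\,c\tanh(b/2)+C\varepsilon.$$

So $\tilde\beta$ attains the product bound. The improvement comes from the inequality $|\phi_\xi(t)|\le b$, which holds on the whole real line. If $D_\xi$ can be continued from the follow-up period to a distant point $t$, the confounding error falls to about $b/|t|$. The next lemma quantifies this.

**Lemma 2.** Let $\xi\in\Xi(b,c)$ and $\xi'\in\Xi(b',c')$ satisfy $\|D_\xi-D_{\xi'}\|\le\rho$, where $\rho>0$.

(a) If $(b',c')=(b,c)$, then as $\mathsf k(bc/\rho,c)\to\infty$,
$$|\beta-\beta'|\le\{8/\pi+o(1)\}\,\frac{bc}{\mathsf k(bc/\rho,c)}.$$

(b) In all cases $|\beta-\beta'|\le C\{\rho+s_\rho(b,c)+s_\rho(b',c')\}$, where
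$$s_\rho(b,c)=\frac{bc}{1+c\,\mathsf k(bc/\rho,1)}.$$

The estimator $\hat\beta_+$ that attains the first constant in Theorem 2 is the midpoint of the range of
$$I=\{\beta:\ (\beta,\mu_0,\mu_1)=\xi\in\Xi(b,c),\ \|D_\xi-\hat D\|<k^2\varepsilon\}.\tag{3}$$
If $I$ is empty we set $\hat\beta_+=\tilde\beta_+$.

### 3.2 Unknown error levels

The estimator (3) uses the radii, whereas $\tilde\beta$ does not. In this subsection $v=\mathbf 1$. First suppose that censoring is known, so that $a=0$. Put
$$k_1=\mathsf k(\sqrt n\,bc,1),\qquad r_n(b,c)=n^{-1/2}+\frac{bc}{1+ck_1}.$$
Minimize
$$\sqrt n\,\|D_\xi-\hat D\|^2+r_n(b,c)\tag{4}$$
to within $1/n$ over $b$, $c$ and $\xi\in\Xi(b,c)$. Let $\hat\beta^{\rm ad}_+$ be the first coordinate of the chosen triple. A measurable choice exists because a countable dense set of candidates suffices.

**Theorem 3.**

(a) $\mathcal R(\hat\beta_+^{\rm ad};0,b,c)\le Cr_n(b,c)$ for all $b$ and $c$.

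(b) Suppose that $\mathcal R(\hat\psi_n;0,b,K)\le C_0r_n(b,K)$ for all $n$ and $b$. Then for every sequence $(b_n,c_n)$,
$$\liminf_n\ \mathcal R(\hat\psi_n;0,b_n,c_n)/r_n(b_n,c_n)>0.$$

The rate $r_n$ is never worse than the product bound, and it is of smaller order when $ck_1\to\infty$. By part (b), it cannot be improved at some radii without being lost at others.

When the censoring error is also unknown, the product bound itself has this property.

**Theorem 4.** Assume that $e^{t/K}\hat S_c(t\mid\alpha,z)$ is nonincreasing in $t\in[0,1]$. For every $C_0$ there is $\kappa>0$, independent of $n$, with the following property. If
$$\mathcal R(\hat\psi;a,b,c)\le C_0\{n^{-1/2}+(a+b)c\}\quad\text{for all radii},$$
then $\mathcal R(\hat\psi;a,b,c)\ge\kappa\{n^{-1/2}+(a+b)c\}$ for all radii.

## 4 Discussion

The sum of the hazard differences is special because an error in the total covariate effect changes the composition of the risk sets. The confounding it causes must then change over time, while the treatment effect stays constant. Errors that cancel across causes leave the risk sets unchanged and can imitate a constant effect exactly.

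The gain is at most logarithmic. It is unbounded only if $c$ fails to decrease like a power of $n$, and it relies on the covariate effects being exactly constant in time. We have not studied the finite-sample behavior of (3) or (4). Our lower bound of order $ac$ uses censoring laws with a small atom at time zero, which (2) permits. We make no claim about that term when censoring hazards are required to be bounded.

## 5 Supplementary materials

### 5.1 Proof of Lemma 1

Suppose the log density ratio of two probability measures has oscillation at most $2b$. The odds of any event then differ by a factor of at most $e^{2b}$, so the total variation distance is at most $\tanh(b/2)$. Hence the two means of a function bounded by $c$ differ by at most
$$2c\tanh(b/2)\le bc.\tag{5}$$
Applying this to the normalized measures $e^{-tu}d\mu_\alpha(u)$ gives
$$|\phi_\xi|\le b,\qquad|\dot\phi_\xi|\le bc\qquad\text{on }\mathbb R.\tag{6}$$

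Put $u_j=\gamma_j-\hat\gamma_j$ and $y_\alpha(t)=E\{1(A=\alpha)\omega(t)Y(t)\}$. Then
$$y_\alpha(t)=e^{-\beta_+\alpha t-\int_0^tg_+}\,E\Big\{\frac{p_\alpha}{\hat p_\alpha}\frac{S_c}{\hat S_c}\,e^{-tu_+(Z)}\Big\}\ge e^{-3K-JB}.$$
Write $\hat H_{j\alpha}=\int d\hat Q/\hat y_\alpha$, $Q=E\hat Q$ and $H_{j\alpha}=\int dQ/y_\alpha$.

Both $\hat Q$ and the untruncated $\hat y_\alpha$ are averages of i.i.d. processes with uniformly bounded values and variation. A bounded monotone process is an integral of indicators of random half-lines. The Dvoretzky–Kiefer–Wolfowitz inequality therefore gives $E\|\hat Q-Q\|^2+E\|\hat y_\alpha-y_\alpha\|^2\le C/n$. Now
$$\hat H_{j\alpha}-H_{j\alpha}=\int(1/\hat y_\alpha-1/y_\alpha)\,d\hat Q+\int y_\alpha^{-1}\,d(\hat Q-Q).$$
Integrating the last term by parts gives $E\|\hat H_{j\alpha}-H_{j\alpha}\|^2\le C/n$.

By (1), $\dot H_{j\alpha}(t)-\beta_j\alpha-g_j(t)$ is the mean of $u_j$ under the measure proportional to $(p_\alpha/\hat p_\alpha)(S_c/\hat S_c)e^{-tu_+}dP_Z$. By (5), deleting the factor $S_c/\hat S_c$ changes this mean by at most $ac$. After deletion, the two arms have weights whose ratio lies in $[e^{-b},e^b]$. Applying (5) to $v^\top u$ proves the second assertion. For $\mathcal P^{\rm tv}$, replace $tu_+$ by $\int_0^tu_+$ throughout.

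For the first assertion, let $\mu_\alpha$ be the image of $(p_\alpha/\hat p_\alpha)dP_Z$ under $u_+$. Then $L_\alpha(0)=y_\alpha(0)$, and the mean of $u_+$ after deletion is $-\dot L_\alpha/L_\alpha$. Integration over time completes the proof. ∎

### 5.2 Proof of Lemma 2

Put $\Delta=\beta-\beta'$, $\sigma=bc+b'c'$ and $\Gamma=D_\xi-D_{\xi'}$. By (6), $|\Delta|\le2\rho+\sigma$. Let $\bar c=2c$ for part (a) and $\bar c=2K$ for part (b), and put $\bar k=\mathsf k(\sigma/\rho,\bar c)$.

If $\bar k$ is bounded, the inequality $|\Delta|\le 2\rho+\sigma$ proves (b). We therefore let $\bar k\to\infty$. Then $\rho=o(\sigma)$ and $|\Delta|\le2\sigma$.

*Step 1: an entire function.* Normalize the four measures to have mass one. This replaces $\Gamma$ by $\Gamma_0=\Gamma-\Gamma(0)$, and at most doubles the bounds on the log density ratios. Define
$$F(t)=e^{-\Delta t}L_1(t)L_0'(t)-L_0(t)L_1'(t),\qquad M(t)=e^{-\Delta t}L_1(t)L_0'(t)+L_0(t)L_1'(t),$$
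where primes refer to $\xi'$. On the real line $|F|/M=|\tanh(\Gamma_0/2)|$. Also $M$ is convex there, and $|\dot M/M|\le r:=\bar c+|\Delta|\le C$.

For complex $t$ with real part $x$ we have $|L_1(t)-L_0(t)|\le Cbc|t|L_0(x)$. If $c|t|\le1$, this follows by integrating $e^{-tu}-1$ against $\mu_1-\mu_0$. Otherwise it follows from $|\mu_1-\mu_0|\le Cb\mu_0$. The same argument applies to $\xi'$. Write
$$F=(e^{-\Delta t}-1)L_1L_0'+(L_1-L_0)L_0'+L_0(L_0'-L_1').$$
The four products $L_\alpha(x)L'_{\alpha'}(x)$ are comparable, and $|e^{-\Delta t}-1|\le|\Delta t|(1+e^{-\Delta x})$. Thus, whenever $|\Delta|\le2\sigma$,
$$|F(t)|\le C_1\sigma|t|\,M(\operatorname{Re}t)\qquad(t\in\mathbb C),\tag{7}$$
for a constant $C_1\ge1$.

*Step 2: continuation in a strip.* Fix $\eta\in(0,1)$ and set
$$\theta=(1-\eta)\frac{\pi\bar k}{2r},\qquad\theta_1=(1+\eta)\theta,\qquad M^*=\max\{M(\theta_1),M(-\theta_1)\}.$$
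By (7), the function $f(t)=F(t)/\{C_1\sigma M^*(t+2\theta_1)\}$ satisfies $|f|\le1$ on the strip $|\operatorname{Re}t|<\theta_1$. On $[0,1]$ we have $|F|\le\rho M$, so $|f|\le\rho/\sigma$ there.

The map $\zeta=\tan\{\pi t/(4\theta_1)\}$ takes the strip onto the unit disc and $[0,1]$ onto $[0,\zeta_1]$. Here $\zeta_1\to0$ and $\zeta_1\ge\bar c/(2\bar k)$. The potential
$$G(\zeta)=\frac1{\zeta_1}\int_0^{\zeta_1}\log\Big|\frac{1-y\zeta}{\zeta-y}\Big|\,dy$$
is continuous on the closed disc and harmonic off the segment. It vanishes on the circle and is at most $\log(1/\zeta_1)+3$. The maximum principle gives
$$\log|f|\le-\frac{\log(\sigma/\rho)}{\log(1/\zeta_1)+3}\,G\le-\{1-o(1)\}\,\bar k\,G.$$
At the images of $\pm\theta$, $G$ converges to
$$-\log\tan\frac{\pi}{4(1+\eta)}\ge\frac{\pi\eta}{2(1+\eta)},$$
where we used $-\log\tan(\pi/4-x)\ge2x$.

Choose $t_*\in\{\theta,-\theta\}$ on the side where $M^*$ is attained. Then $M^*\le e^{r\eta\theta}M(t_*)$, and so
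$$\frac{|F(t_*)|}{M(t_*)}\le C\sigma\theta\exp\Big[\frac{\pi\eta\bar k}{2}\Big\{1-\eta-\frac{1-o(1)}{1+\eta}\Big\}\Big]\le C\,\frac\sigma{\bar c}\,\bar k\,e^{-\eta^3\bar k/2}.$$
Since $\sigma/\bar c\le K$, it follows that
$$\Gamma(t_*)-\Gamma(0)=o(\sigma/\bar c).\tag{8}$$

*Step 3: conclusion.* We return to the original measures. In (a), $\sigma/\bar c=b$, $\rho=o(b)$ and $\bar k\sim\mathsf k(bc/\rho,c)$. By (6) and (8), $|\Delta|\theta\le\{2+o(1)\}b$. That is,
$$(1-\eta)\pi\bar k\,|\Delta|\le\{4+o(1)\}\,b\,(2c+|\Delta|).$$
Since $b\le K$ and $\eta$ is arbitrary, (a) follows.

In (b) take $\eta=1/2$, so that $\theta\asymp\mathsf k(\sigma/\rho,1)$. By (6) and (8),
$$|\Delta|\le\min(bc,2b/\theta)+\min(b'c',2b'/\theta)+C\sigma/\theta\le C\Big(\frac{bc}{1+c\theta}+\frac{b'c'}{1+c'\theta}\Big).$$
Monotonicity of $\mathsf k$ finishes the proof. ∎

### 5.3 Proofs of the upper bounds

Lemma 1 gives the upper bounds in Theorem 1(b) and (c), and in Theorem 1(a) for bounded $k$.

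*Theorem 2.* Let $k\to\infty$. Since $k\le\ell$, we have $k^3\varepsilon=o(bc)$ and $\mathsf k\{bc/(2k^2\varepsilon),c\}\sim k$. By Lemma 2(a), the set $I$ in (3) has diameter at most $\{8/\pi+o(1)\}bc/k$. By Lemma 1, it contains $\beta_+$ except with probability $Ck^{-4}$. On every event, (6) gives
$$|\hat\beta_+-\beta_+|\le2bc+2k^2\varepsilon+2\|\hat D-D_\xi\|.$$
Hence the risk of $\hat\beta_+$ is at most $\{4/\pi+o(1)\}bc/k$.

For general $v$, let $\bar v=(\max v_j+\min v_j)/2$ and use $\bar v\hat\beta_++(v-\bar v\mathbf 1)^\top\tilde\beta$. By Lemma 1 its risk is at most $(\max v_j-\min v_j)c\tanh(b/2)+o(bc)$.

*Theorem 3(a).* Let $\Phi$ be $1/n$ plus the value of (4) at the true radii and the triple $\xi$ of Lemma 1. Then $E\Phi\le Cr_n(b,c)$. Let $\hat\xi$ be the chosen triple and $\rho=n^{-1/2}+\|D_{\hat\xi}-D_\xi\|$. We have $\rho\le\sqrt n\rho^2\le C\Phi$.

Let $(b^*,c^*)$ be either the true or the chosen radii. If $b^*c^*\le\sqrt n\rho^2$, then $s_\rho(b^*,c^*)\le C\Phi$. Otherwise $b^*c^*/\rho\ge(\sqrt n\,b^*c^*)^{1/2}$. Since $\mathsf k(\sqrt x,1)\ge\mathsf k(x,1)/2$, this gives $s_\rho(b^*,c^*)\le2r_n(b^*,c^*)\le2\Phi$. Lemma 2(b) now yields $|\hat\beta^{\rm ad}_+-\beta_+|\le C\Phi$. ∎

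### 5.4 Reduction to latent models

A *latent model* specifies a variable $V$ with probability law $\mu_\alpha$ in arm $\alpha$. Given $V$, the hazards are $\beta_j\alpha+g_j(t)+u_j(V)\in[1,B-2K]$, and censoring is independent with survival function $W(t\mid\alpha,V)$. The model has radii $(a,b,c)$ if
$$W\ge e^{-a},\qquad|\log d\mu_1/d\mu_0|\le b,\qquad\textstyle\sum_j|u_j|\le c.$$
Its *observed hazards* are those of each cause and of censoring given only the arm. In all our constructions the hazards differ from $B/2$ by at most a constant depending on $K$. This is where we need $B$ large.

**Lemma 3.** Consider two latent models with radii $(a,b,c)$ and $(a',b',c')$. Suppose that in each arm the observed censoring hazards agree, including atoms, and the observed cause-specific hazards satisfy $\sum_j\|h_j-h_j'\|^2\le\eta^2/n$. Then every estimator satisfies
$$\mathcal R(\hat\psi;a,b,c)+\mathcal R(\hat\psi;a',b',c')\ge(1-\eta)\,|v^\top(\beta-\beta')|.$$
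If the $u_j$ depend on time, the same holds over $\mathcal P^{\rm tv}$.

*Proof.* Let $Z$ be uniform on a cube divided into $N$ cells of equal mass. For each cell draw independently $V^0\sim\mu_0$, $V^1\sim\mu_1$ and a uniform variable $U$ on $[0,1]$. Within the cell put $V(z)=V^1$ if $U\le\hat p(z)$, and $V(z)=V^0$ otherwise. Use the baselines $K+g_j$, and set
$$\operatorname{logit}p=\operatorname{logit}\hat p+\log\frac{d\mu_1}{d\mu_0}(V),\qquad\gamma_j=\hat\gamma_j+u_j(V),\qquad S_c=\hat S_cW.$$
This defines a prior on $\mathcal P(a,b,c)$.

With probability at least $1-n^2/N$ the subjects occupy distinct cells. Given such covariates, they are independent under the prior mixture. By Bayes' rule $A_i$ is Bernoulli with mean $\hat p(Z_i)$, and $V(Z_i)$ given $A_i$ has law $\mu_{A_i}$. The outcome is the earlier of an outcome from the latent model and an independent outcome with hazards $K+\hat\gamma_j(Z_i)$ and censoring $\hat S_c$. The latter has the same law under both priors.

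In each arm the Kullback–Leibler divergence between the latent outcome laws is
$$E\int_0^1Y\sum_j\{h_j\log(h_j/h_j')-h_j+h_j'\}\,dt\le\eta^2/n.$$
By Pinsker's inequality, the two mixtures are within $\eta+n^2/N$ in total variation. Integrate $|\hat\psi-v^\top\beta|+|\hat\psi-v^\top\beta'|$ against the minimum of the two mixtures, and let $N\to\infty$. ∎

**Lemma 4.** There is a constant $\kappa_0>0$ with the following property. Let $\xi\in\Xi(b,c)$ and $\xi'\in\Xi(b',c')$ have probability measures and $|\beta|,|\beta'|\le K^2$. We allow $c=0$ or $c'=0$. Let $0\le r\le K-\max(c,c')$ and $\eta\in(0,1)$. If $f=\dot D_\xi-\dot D_{\xi'}$ satisfies
$$\|f\|+\|\dot f\|\le\eta\,(n^{-1/2}+\kappa_0ar),$$
then every estimator satisfies
$$\mathcal R(\hat\psi;a,b,c+r)+\mathcal R(\hat\psi;a,b',c'+r)\ge(1-\eta)\max_j|v_j|\,|\beta-\beta'|.$$

*Proof.* Choose a cause maximizing $|v_j|$, and give all other causes hazard $B/2$. For $\xi$, give the chosen cause the hazard
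$$B/2+\dot L_0(t)/L_0(t)+\beta\alpha+V,\qquad V\sim\mu_\alpha.$$
Its observed hazard is $B/2+\alpha\dot D_\xi$. Do the same for $\xi'$. If $ar=0$, Lemma 3 applies directly.

Otherwise split $f=f_1+f_2$ proportionally, so that $\|f_1\|\le\eta n^{-1/2}$ and $\|f_2\|+\|\dot f_2\|\le\kappa_0ar$. In both models add $\pm r$ to the chosen hazard, according to an independent fair sign. Use the censoring survival function $W^0(t)=e^{-a(1+t)/4}$ for $t>0$, except in arm 1 of the second model. There use
$$W_\pm(t)=W^0(t)\,e^{-\int_0^tf_2}\,\{1\pm e^{\pm rt}\cosh(rt)f_2(t)/r\}.\tag{9}$$
The function $\log(W_\pm/W^0)$ and its derivative are bounded by $C\kappa_0a$. For small $\kappa_0$, $W_\pm$ is therefore decreasing with values in $[e^{-a},1]$.

The sign contributes to the at-risk probability the factor
$$\tfrac12\textstyle\sum_\pm e^{\mp rt}W_\pm(t)=W^0(t)\cosh(rt)\,e^{-\int_0^tf_2},$$
and it contributes $-r\tanh(rt)+f_2(t)$ to the observed failure hazard. So the observed censoring hazard is that of $W^0$, whatever $f_2$ is. The observed failure hazards now differ only by $f_1$, and Lemma 3 applies. ∎

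### 5.5 The least favorable measures

We need two facts about a polynomial $q$ of degree at most $m\ge1$. First, the Markov and Nikolskii inequalities give, on any interval $I$ of length one,
$$\max_I(|q|+|\dot q|)\le Cm^4\int_I|q|.\tag{10}$$
Second, put $x_m=\pi m/2$ and $[q]=\max_{|x|\le x_m}|q(x)|e^{-|x|}$. The restricted range inequality of Mhaskar and Saff for this weight is
$$|q(x)|\le[q]\exp\{|x|-m\Psi(|x|/x_m)\}\quad(|x|\ge x_m),\qquad\Psi(y)=\int_1^y\arccos(1/u)\,du.\tag{11}$$

To verify (11), note that $\log|q(x_mz)|-m\log|z+\sqrt{z^2-1}|$ is subharmonic off $[-1,1]$, including at infinity. Harmonic measure at $y>1$ has density $\sqrt{y^2-1}/\{\pi(y-u)\sqrt{1-u^2}\}$, under which $|u|$ has mean $(2y/\pi)\arcsin(1/y)$. Hence
$$\log|q(x_my)|\le\log[q]+m\{y\arcsin(1/y)+\operatorname{arcosh}y\},$$
which is (11). The exponent in (11) increases with $|x|$.

Write $\tau_\delta$ for translation to the right by $\delta$, and $\check f(x)=f(-x)$.

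**Lemma 5.** For each $\eta\in(0,1)$ there is $m_0(\eta,K)$ such that the following holds for $m\ge m_0$ and $b\in(0,K]$. There are probability measures $\mu_0,\mu_1,\mu_0',\mu_1'$ on $[-1,1]$ with
$$|\log d\mu_1/d\mu_0|\le b,\qquad|\log d\mu_1'/d\mu_0'|\le b,$$
and a number $d_m$ with $1-\eta\le\pi md_m/(8b)\le1$, such that $\mu_1*\mu_0'$ and $\tau_{d_m}(\mu_0*\mu_1')$ have equal moments up to order $m$.

*Proof.* Fix a large $s$, and put $\delta=b/(1+4/s)$ and $T_m=(1+1/s)x_m$. Constants in this proof may depend on $s$. Terms $o(\cdot)$ refer to $m\to\infty$ and are uniform in $b$.

*Step 1: an exact identity.* Let $\lambda_s(x)=e^{-|x|}1(|x|\le s)$ and $w(x)=e^{-x}1(0\le x\le T_m)$. Define
$$f_0=\lambda_s*w,\qquad f_1=(\tau_\delta\lambda_{s+\delta})*w.$$
Since $\lambda_s$ and $\lambda_{s+\delta}$ are even,
$$f_1*\check f_0=\tau_{2\delta}(f_0*\check f_1).\tag{12}$$

For $x\le T_m-s$ we have $f_0(x)=e^{-x}\int_{-\infty}^xe^y\lambda_s(y)\,dy$, and similarly for $f_1$. On $[-s,s]$ the ratio $\tau_\delta\lambda_{s+\delta}/\lambda_s$ lies in $[e^{-\delta},e^\delta]$. The additional support $[s,s+2\delta]$ adds at most $2\delta e^\delta$ to the integral for $f_1$, and for $x\ge s$ the integral for $f_0$ is at least $s$. Therefore
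$$e^{-\delta}f_0\le f_1\le e^\delta(1+2\delta/s)f_0\qquad\text{on }(-\infty,T_m-s].\tag{13}$$
Also $f_0(x)\ge e^{-2}e^{-x}$ on $[0,T_m]$.

The comparison (13) fails near the right endpoint. Let $\nu=(f_1-f_0)1(x>T_m-s)$. It is supported in $[T_m-s,T_m+s+2\delta]$. Since $\int|\tau_\delta\lambda_{s+\delta}-\lambda_s|\le C\delta$, we have $\int|\nu|\le C\delta e^{-T_m}$. We shall remove $\nu$ and $\check\nu$, and restore the moments by correcting both pairs of measures together.

*Step 2: a polynomial inequality.* For $q$ of degree at most $m$ put
$$q_+(x)=\int q(x-y)w(y)\,dy,\qquad q_-(x)=\int q(x+2\delta+y)w(y)\,dy,$$
$$\mathcal N(q)=\int_0^{T_m}|q_+|e^{-x}dx+\int_{-T_m}^0|q_-|e^{x}dx.$$
By (11) there is $\kappa>0$, depending on $s$, such that
$$\max_{|x|\le T_m+s+2\delta}|q(x)|\le Ce^{T_m-\kappa m}[q].\tag{14}$$
Integration by parts gives
$$(q_++\dot q_+)(x)=q(x)-e^{-T_m}q(x-T_m),$$
$$(q_--\dot q_-)(x)=q(x+2\delta)-e^{-T_m}q(x+2\delta+T_m).$$
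Use the first identity on $[0,T_m]$ and the second on $[-T_m,0]$. With (10) and (14) they give $[q]\le Cm^4\mathcal N(q)+Ce^{-\kappa m}[q]$. For large $m$ the last term can be absorbed. Applying (14) again,
$$\Big|\int q_+\nu-\int q_-\check\nu\Big|\le C\delta e^{-\kappa m}[q]\le C\delta m^4e^{-\kappa m}\mathcal N(q).$$

*Step 3: the correction.* By the Hahn–Banach theorem and $L^1$–$L^\infty$ duality, there are functions $\chi$ on $[0,T_m]$ and $\chi'$ on $[-T_m,0]$, both bounded by $o(\delta)e^{-|x|}$, such that
$$\int q_+(\chi-\nu)=\int q_-(\chi'-\check\nu)$$
for all such $q$. Thus $(\chi-\nu)*\check w$ and $\tau_{2\delta}\{(\chi'-\check\nu)*w\}$ have equal moments up to order $m$. Convolve both with $\lambda_s$ and add (12). The four functions
$$f_0,\qquad f_1-\nu+\chi,\qquad\check f_0,\qquad\check f_1-\check\nu+\chi'$$
then satisfy the required moment identity with shift $2\delta$.

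By (13) they are nonnegative, and within each pair the log ratio is at most $\delta\{1+2/s+o(1)\}$ in absolute value. The log ratio of their masses is at most $\delta\{1/s+o(1)\}$ in absolute value, because $1\le\int\lambda_{s+\delta}/\int\lambda_s\le1+\delta/s$. After normalization the log ratios are therefore at most $b$ for large $m$. Normalization preserves the moment identity, since that identity includes order zero.

Each pair is supported on an interval of length $T_m+2s$. Translating either pair preserves the identity, so we may center both and rescale to $[-1,1]$. The shift becomes $d_m=4\delta/(T_m+2s)$. Taking $s$ large and then $m$ large proves the lemma. ∎

### 5.6 Proofs of the lower bounds in Theorems 1 and 2

*The term $\varepsilon$.* In Lemma 4 let all four measures be the point mass at zero and let $r=c$. Take $\beta'=0$ and $\beta$ a small multiple of $\varepsilon$. This gives $R_n(v)\ge\varepsilon/C$ for every $v$.

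*The all-cause difference.* We may assume $b>0$. Fix $\eta\in(0,1/2]$ and scale the measures of Lemma 5 by $(1-\eta)c$. Set $\beta=0$ and $\beta'=(1-\eta)cd_m$. The function $F$ of Section 5.2 then has a zero of order at least $m+1$ at the origin.

By (7), $|F(t)/t|\le Cbc\,e^{Cm}$ on the circle $|t|=m/c$. For $m\ge2K$ the Schwarz lemma gives $|F(t)|\le Cbc(Cc/m)^m$ on $|t|\le2$. Moreover $\exp(D_{\xi'}-D_\xi)=1+F/(L_0L_1')$, and this quantity is bounded away from zero on $[0,1]$. Cauchy's estimates give, for $f=\dot D_\xi-\dot D_{\xi'}$,
$$\|f\|+\|\dot f\|\le Cbc\,(Cc/m)^m\le C\varepsilon\,e^\ell(Cc/m)^m.\tag{15}$$

If $k\to\infty$, take $m=\lceil(1+\eta)k\rceil$. Then $m\log\{m/(Cc)\}=\{1+\eta+o(1)\}\ell$, so (15) is $o(\varepsilon)$. Lemma 4 with $r=\eta c$ gives
$$R_n(\mathbf 1)\ge(1-\eta)^3\,\frac{4bc}{\pi m}.$$
Letting $\eta\to0$ completes the first part of Theorem 2. It also proves Theorem 1(a) for all $k$ above some constant $k_0$.

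If $k\le k_0$, then $\ell\le k_0\log(e+\ell/c)$, which implies $e^\ell\le Cc^{-2k_0}$. Take $\eta=1/2$ and a sufficiently large constant $m\ge2k_0$. Then (15) is as small a multiple of $\varepsilon$ as we wish, and Lemma 4 gives $R_n(\mathbf 1)\ge bc/C$. This completes Theorem 1(a).

*A two-point triple.* The remaining arguments use $\xi_u=(0,\mu_0,\mu_1)\in\Xi(b,u)$, where
$$\mu_1\{\pm u\}=\mu_0\{\mp u\}=\frac{e^{\pm b/2}}{2\cosh(b/2)}.$$
Direct calculation gives
$$D_{\xi_u}(t)=\log\frac{\cosh(b/2+ut)}{\cosh(b/2-ut)},\qquad\Delta_u:=\dot D_{\xi_u}(0)=2u\tanh(b/2)\asymp bu,\qquad|\ddot D_{\xi_u}|\le bu^2.\tag{16}$$

*Other combinations.* Relabel the causes so that $v_1=\max v_j$ and $v_2=\min v_j$. Let $V=\pm1$ have the laws of $\xi_1$, and set $u_1=-u_2=cV/2$ and $W=1$. The total hazard does not depend on $V$, so its law among those at risk never changes. Take
$$\beta_1=-\beta_2=-c\tanh(b/2),\qquad g_j=B/2-\beta_j/2,$$
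with $\beta_j=u_j=0$ for $j>2$. Every observed cause-specific hazard equals $B/2$. The same is true after reversing the signs of $u$ and $\beta$. Lemma 3 gives $R_n(v)\ge(v_1-v_2)c\tanh(b/2)$. This completes Theorem 1(b) and Theorem 2.

*Time-varying effects.* Let $b>0$, use the same $V$, and choose a cause with $v_j\ne0$. Give it $\beta_j=0$ and $u_j(t,V)=V\dot\Upsilon(t)$, where
$$\tanh\Upsilon(t)=\frac{\tanh(\kappa bct/2)}{\tanh(b/2)}.$$
For a small constant $\kappa$ this is well defined on $[0,1]$, with $|\dot\Upsilon|\le c$. The observed cumulative hazards of the two arms differ by
$$\log\frac{\cosh\{b/2+\Upsilon(t)\}}{\cosh\{b/2-\Upsilon(t)\}}=\kappa bct.$$
With a suitable baseline, the model with $u_j=0$ and $\beta_j=\kappa bc$ has the same observed hazards. Lemma 3 completes Theorem 1(c). ∎

### 5.7 Proof of Theorem 3(b)

Suppose the ratio tends to zero along a subsequence, and drop the index $n$ from the radii. Since $R_n(\mathbf 1)\ge n^{-1/2}/C$, we must have $\sqrt n\,r_n(b,c)\to\infty$. Hence $\ell\to\infty$ and $k_1\to\infty$. For a small constant $\kappa$ put
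$$u=\frac{\kappa c}{1+ck_1},\qquad m=\lceil2k_1\rceil,\qquad\theta=8m.$$
Then $u\theta\le C\kappa$, $\Delta_u\asymp\kappa r_n(b,c)$ and $n^{-1/2}=o(\Delta_u)$. We shall imitate $\xi_u$ by a triple with first coordinate $\Delta_u$, wider support and a smaller propensity error.

Let $\mu_0,\mu_1$ be the measures of $\xi_u$, and put $\nu=\tau_{-\Delta_u}\mu_1-\mu_0$. This measure annihilates linear functions. Subtracting from a smooth function $\varphi$ its linear interpolant at $\pm u$ shows that
$$\Big|\int\varphi\,d\nu\Big|\le4u\Delta_u\max_{|x|\le3u}|\ddot\varphi(x)|.$$
Let $w$ be the probability density proportional to $1(|x|\le1/2)/\cosh(\theta x)$, and put $\mu_0'=\mu_0*w$. Inside its support, $|\ddot w|\le\theta^2w$. On $|x|\le1/2-3u$ it follows that $\mu_0'$ has density comparable to $w$, and that $|\nu*w|\le Cb(u\theta)^2w$.

Let $\nu_e$ be the part of $\nu*w$ outside that interval. Write $\nu=(\mu_1-\mu_0)+(\tau_{-\Delta_u}\mu_1-\mu_1)$. Within distance $6u$ of $\pm1/2$, both $w$ and its variation are at most $Cw(0)e^{-\theta/2}$. Hence
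$$\int e^{\theta|x|}\,|\nu_e|\le Cbu\,w(0).$$
On the support of $\nu_e$ we have $\theta|x|\ge3m$. Applying (10) and (11) in the variable $\theta x$ gives, for every $q$ of degree at most $m$,
$$\Big|\int q\,\nu_e\Big|\le o(bu\theta)\int_{-1/4}^{1/4}|q|\,w.$$
By duality there is $\chi$ on $[-1/4,1/4]$, with $|\chi|\le o(bu\theta)w$, whose moments up to order $m$ equal those of $\nu_e$. Define
$$\mu_1'=\mu_0'+\nu*w-\nu_e+\chi,\qquad\xi'=(\Delta_u,\mu_0',\mu_1').$$
For small $\kappa$ and large $n$, $\mu_1'$ is a probability measure and $\xi'\in\Xi(b',K)$ with $b'=C\kappa\,bu\theta\le K$.

Without the term $\chi-\nu_e$ we would have $D_{\xi'}=D_{\xi_u}$ exactly. That term is supported in $[-1,1]$, has total variation at most $Cb'\le Cbck_1$, and has vanishing moments up to order $m$. By Taylor's theorem, its Laplace transform on $|t|\le2$ is at most
$$Cbck_1(C/m)^m=bc\,e^{-\{2+o(1)\}\ell}=o(n^{-1/2}).$$
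Cauchy's estimates and Lemma 4, with $a=r=0$, give
$$\mathcal R(\hat\psi_n;0,b,c)+\mathcal R(\hat\psi_n;0,b',K)\ge\Delta_u/2.$$

For fixed $\kappa$ the ratio $b'/(bc)$ is bounded below, so $\mathsf k(\sqrt n\,b'K,1)\ge k_1/2$ eventually. Therefore
$$r_n(b',K)\le n^{-1/2}+2b'/k_1\le\{C\kappa+o(1)\}\Delta_u.$$
Choose $\kappa$ small in terms of $C_0$. Then $\mathcal R(\hat\psi_n;0,b,c)\ge\Delta_u/4\asymp\kappa r_n(b,c)$, a contradiction. ∎

### 5.8 Proof of Theorem 4

Let $u=\kappa_1c$ with $\kappa_1\le1/2$ small. Let $\xi'$ have first coordinate $\Delta_u$ and both measures equal to the point mass at zero. By (16), $f=\dot D_{\xi_u}-\dot D_{\xi'}$ satisfies $f(0)=0$ and $\|f\|+\|\dot f\|\le2bu^2$.

Repeat the construction of Lemma 4 with $r=c/2$, $f_2=f$ and $W^0(t)=e^{-t/K}$. In Lemma 3 use the survival function $e^{t/K}\hat S_c$ in place of $\hat S_c$. The first prior then has $S_c=\hat S_c$ and is supported on $\mathcal P(0,b,c)$.

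In (9), $\log(W_\pm/W^0)$ vanishes at zero. It and its derivative are bounded by $a'=C\kappa_1^2bc$. For small $\kappa_1$, $W_\pm$ is therefore a survival function, and the second prior is supported on $\mathcal P(a',0,c)$. The observed hazards of the two models agree exactly, so
$$\mathcal R(\hat\psi;0,b,c)\ge\Delta_u-C_0(n^{-1/2}+a'c)\ge\Delta_u/2-C_0n^{-1/2}$$
once $\kappa_1$ is small in terms of $C_0$. Finally, $\mathcal R(\hat\psi;a,b,c)$ is at least $\mathcal R(\hat\psi;0,b,c)$ and at least $\varepsilon/C$. Since $\Delta_u\asymp\kappa_1bc$, a convex combination of these two bounds proves the theorem. ∎
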